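# Enumeration of Minimal Hitting Sets and Dominating Sets with Output-Linear Delay, Parameterized by Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Listing the minimal hitting sets of a hypergraph is a basic task in data profiling and database repair. It includes listing the minimal dominating sets of a graph. Given a tree decomposition of width $w$, Kenig and Mizrahi list the minimal dominating sets of an $n$-vertex graph with delay $O(nw)$, after preprocessing in time $O(nw\,64^w)$. For hitting sets, with a decomposition of the incidence graph, their base is $25$. We lower these bases to $10$ and $6$. We also make the delay linear in the size of the set being output, with a constant independent of $w$. On path decompositions our bases are $6$ and $3$.

Our algorithm builds a structured circuit. For dominating sets, we prove that such circuits need base $6$ for pathwidth and at least $8.5$ for treewidth. If delay $O(nw)$ suffices, the preprocessing time for dominating sets can be made independent of $n$, and no preprocessing is needed when every vertex cover has at least $20w^2$ vertices. Finally, both problems can be solved in polynomial space with delay $2^{O(\sqrt w\log^2 s)}$, where $s$ counts vertices and hyperedges.

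## 1 Introduction

A *hitting set*, or *transversal*, of a hypergraph $\mathcal H$ is a set of vertices that meets all of its hyperedges. Trans-Enum is the problem of listing the inclusion-minimal transversals. In data management it appears as the discovery of keys and functional dependencies and as the enumeration of repairs; see [12, 15]. Exchanging vertices and hyperedges gives the problem of listing minimal edge covers. Taking the closed neighborhoods of a graph as hyperedges gives Dom-Enum, the problem of listing minimal dominating sets.

Since the output may be exponentially long, algorithms are compared by their *preprocessing time* and by the *delay* between solutions. For general inputs, Fredman and Khachiyan [14] achieve total time quasi-polynomial in the input and output. Kobayashi, Kurita and Wasa [16] exclude polynomial total time under the Exponential Time Hypothesis, although recent manuscripts challenge that hypothesis (see [18]). Our results use no complexity assumption.

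We take as parameter the treewidth $w$ of the graph, or of the incidence graph of the hypergraph. Eiter, Gottlob and Makino [13] obtained polynomial delay for each fixed $w$, with a degree that grows with $w$. Bartier, Defrain and Mc Inerney [5] developed their method for degeneracy and hyperedge size. The best explicit bounds for treewidth that we know of are those of Kenig and Mizrahi [15]. The table compares them with ours. Here $s=n+m$ for a hypergraph with $n$ vertices and $m$ hyperedges, and $D$ is the set being output.

| Problem | Algorithm | Preprocessing | Space | Delay |
|---|---|---|---|---|
| Dom-Enum | [15] | $O(nw\,64^w)$ | $O(n\,64^w)$ | $O(nw)$ |
| Dom-Enum | Theorem 1 | $O(nw\,10^w)$ | $O(n\,10^w)$ | $O(\lvert D\rvert+1)$ |
| Trans-Enum | [15] | $O(sw\,25^w)$ | $O(s\,25^w)$ | $O(sw)$ |
| Trans-Enum | Theorem 2 | $O(sw\,6^w)$ | $O(s\,6^w)$ | $O(\lvert D\rvert+1)$ |

Smaller bases were known for finding a single largest minimal dominating set. Bazgan et al. [6] achieve base $10$ for treewidth and $7$ for pathwidth, and Dublois, Lampis and Paschos [11] achieve $6$ for pathwidth. These algorithms choose a private neighbor for each vertex that needs one, so a solution may be represented many times. Kenig and Mizrahi note that this obstructs enumeration. They use eight labels per vertex on a *disjoint-branch* decomposition, whose construction may double the width, and they ask whether the base $8$ of that dynamic program can be lowered.

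**Overview of approach, and new techniques.** We mark every edge between a vertex of the solution and a private neighbor of it, so the solution determines its marks. A label does not record whether a vertex is a private neighbor. It records whether a part of the graph contains all of the vertex's dominators, none of them, or a share of them. Six labels then suffice, and ten rules describe without ambiguity how they combine at a join. We compile the resulting dynamic program into a circuit and enumerate from that circuit.

As in [15], a tree decomposition is part of the input. We say that the delay is *output-linear* if each solution $D$ is produced in time $O(|D|+1)$, with an absolute constant.

**Theorem 1.** *Let $G$ be an $n$-vertex graph, given with a tree decomposition of width $w$. Its minimal dominating sets can be enumerated with output-linear delay, after preprocessing in time $O(nw\,10^w)$, in space $O(n\,10^w)$. If the decomposition is disjoint-branch, for instance a path decomposition, then time $O(nw^2\,6^w)$ and space $O(nw\,6^w)$ suffice.*

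**Theorem 2.** *Let $\mathcal H$ be a hypergraph with $s$ vertices and hyperedges in total, given with a tree decomposition of width $w$ of its incidence graph. Its minimal transversals, and likewise its minimal edge covers, can be enumerated with output-linear delay, after preprocessing in time $O(sw\,6^w)$, in space $O(s\,6^w)$. If the decomposition is disjoint-branch, then time $O(sw^2\,3^w)$ and space $O(sw\,3^w)$ suffice.*

On disjoint-branch decompositions, Theorem 1 thus lowers the base from $8$ to $6$, answering the question of [15]. Our circuits are *structured* (Section 2). Within this class, $6$ is optimal and $10$ is close to optimal.

**Theorem 3.** *For every $k\ge1$ there are graphs with the following properties.*

1. *A graph with $O(k^2)$ vertices and pathwidth at most $k+2$, such that every structured circuit for its minimal dominating sets has at least $6^k-1$ gates.*
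2. *A graph with $O(k^3)$ vertices and treewidth at most $k+3$, such that every structured circuit for its minimal dominating sets has at least $8.5^k-1$ gates.*

Theorem 3 concerns representations of the solutions. An enumeration algorithm need not wait for such a representation, or build one at all. Our last two results use this freedom. The first keeps the delay of [15].

**Theorem 4.** *Let $G$ be an $n$-vertex graph, given with a tree decomposition of width $w$. Its minimal dominating sets can be enumerated with delay $O(nw)$ and space $O(n\,10^w)$, after preprocessing in time $O(w^4\,12^w)$. If every vertex cover of $G$ has at least $20w^2$ vertices, no preprocessing is needed.*

**Theorem 5.** *For the inputs of Theorems 1 and 2, Dom-Enum and Trans-Enum can be solved without preprocessing, in space polynomial in the input size, with delay $2^{O(\sqrt w\log^2 s)}$. For graphs, $s=n$.*

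The delay in Theorem 5 is not fixed-parameter tractable, but it is $2^{o(w)}$ when $\log s=o(w^{1/4})$.

**Relation to meta-theorems.** For each fixed $w$, delay linear in the output already follows from results on monadic second-order logic [1, 4, 9]. Those results do not supply a single-exponential dependence on $w$. Enumeration from circuits is due to Amarilli, Bourhis, Jachiet and Mengel [1]; the new ingredient in Theorems 1 and 2 is the small unambiguous circuit. Exponential circuit lower bounds in terms of width are also known for other families [2]. Theorem 3 gives explicit bases for minimal dominating sets.

**Organization.** Section 2 fixes notation, and Section 3 introduces the labels. Section 4 builds the circuit, and Section 5 enumerates from it. Sections 6 and 7 prove Theorems 4 and 5, and Section 8 concludes. Theorem 3 is proved in the Appendix.

## 2 Preliminaries and Notation

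Graphs are simple and hyperedges are nonempty. A vertex $v\notin D$ is a *private neighbor* of $u\in D$ if $N(v)\cap D=\{u\}$. We use two standard facts.

- A dominating set $D$ is minimal if and only if each of its vertices has a private neighbor or has no neighbor in $D$.
- A transversal $D$ is minimal if and only if each $u\in D$ has a hyperedge $e$ with $e\cap D=\{u\}$.

The *incidence graph* of $\mathcal H$ consists of the vertices of $\mathcal H$ and, for each hyperedge $e$, a vertex $y_e$ adjacent to the members of $e$.

A *tree decomposition* of $G$ is a rooted tree with a bag $\chi(t)\subseteq V(G)$ at each node $t$. Each edge lies in a bag, and the nodes containing a given vertex form a nonempty subtree. The width is the largest bag size minus one. The decomposition is *disjoint-branch* if siblings have disjoint bags.

We write $B(v)$ for the highest node containing $v$. If $uv$ is an edge, then $B(u)$ and $B(v)$ lie on a common root path, and the lower of the two contains both $u$ and $v$. Contracting each node whose bag is contained in its parent's bag into that parent leaves at most $n+1$ nodes and preserves the disjoint-branch property. We therefore assume that the decomposition has $O(n)$ nodes. We also assume $w\ge1$. The graph has at most $wn$ edges.

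We use a RAM with words of $\Theta(w+\log s)$ bits. Delay bounds also cover the time from the end of preprocessing to the first output, and the time after the last output.

**Definition 6 (Circuit).** A *circuit* is an acyclic network of gates with a designated output gate. Each gate $g$ defines a family $[g]$ of vertex sets.

- The input gates $\bot$, $\top$ and $v$ define $\emptyset$, $\{\emptyset\}$ and $\{\{v\}\}$.
- A *union* gate defines $[g_1]\cup[g_2]$.
- A *product* gate defines $\{D_1\cup D_2: D_1\in[g_1],\ D_2\in[g_2]\}$.

The *support* of a gate is the set of vertices whose input gates have a path to it. The two inputs of a product must have disjoint supports.

A circuit is *unambiguous* if the two inputs of every union define disjoint families. A *vtree* is a rooted binary tree whose leaves are the vertices of the graph. A circuit is *structured* if there is a vtree with the following property: whenever both inputs of a product have nonempty supports, these supports lie below the two children of one node. This is the notion of [19], stated for set families as in [1].

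## 3 From Trans-Enum and Dom-Enum to Marked Sets

We treat both problems together. In Sections 3–5, $G$ is the input graph or the incidence graph, and $n$ is its number of vertices. A *solution* is a minimal dominating set or a minimal transversal, respectively.

A *marked set* of a graph is a pair $(D,M)$, where $D$ is a set of vertices and $M$ is a set of *marked* edges, each with exactly one end in $D$. The *profile* of a vertex $v$ is the pair $(p,q)$, where $p$ counts the marked edges at $v$ and $q$ counts the unmarked edges from $v$ to a neighbor in $D$. Thus $v$ has $p+q$ neighbors in $D$ if $v\notin D$, and $q$ neighbors in $D$ if $v\in D$.

A *label* prescribes whether $v\in D$ and restricts the profile of $v$. Each of the six labels below comes with a list of *rules*, which are pairs of labels.

| Label | Membership | Condition on the profile | Rules |
|---|---|---|---|
| $\sigma_I$ | $v\in D$ | $p=q=0$ | $(\sigma_I,\sigma_I)$ |
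| $\sigma_0$ | $v\in D$ | $p=0$ | $(\sigma_0,\sigma_0)$ |
| $\sigma_1$ | $v\in D$ | $p\ge1$ | $(\sigma_1,\sigma_*)$, $(\sigma_0,\sigma_1)$ |
| $\rho_0$ | $v\notin D$ | $p=q=0$ | $(\rho_0,\rho_0)$ |
| $\rho_S$ | $v\notin D$ | $p=0$, $q\ge1$ | $(\rho_S,\rho_*)$, $(\rho_0,\rho_S)$ |
| $\rho_C$ | $v\notin D$ | $(p,q)=(1,0)$, or $p=0$ and $q\ge2$ | $(\rho_C,\rho_0)$, $(\rho_0,\rho_C)$, $(\rho_S,\rho_S)$ |

The *auxiliary* label $\sigma_*$ means "$\sigma_0$ or $\sigma_1$", and $\rho_*$ means "$\rho_0$ or $\rho_S$". In both cases the alternatives are exclusive. Taking unions of states to speed up joins is a known device [20].

Each vertex has a set of available labels, some of which are *final*.

| Vertex | Available labels | Final labels |
|---|---|---|
| any vertex, in Dom-Enum | all six | $\sigma_I,\sigma_1,\rho_C$ |
| a vertex of $\mathcal H$, in Trans-Enum | $\rho_0,\sigma_0,\sigma_1$ | $\rho_0,\sigma_1$ |
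| a vertex $y_e$, in Trans-Enum | $\rho_0,\rho_S,\rho_C$ | $\rho_C$ |

The final labels of a vertex are mutually exclusive. The rules of its labels involve only its own labels and their auxiliary unions.

Set $(\alpha,\beta)=(6,10)$ for Dom-Enum and $(\alpha,\beta)=(3,6)$ for Trans-Enum. Each vertex has $\alpha$ labels and at most $\beta$ rules in total. It has at most $\beta$ labels even when auxiliary ones are counted.

**Lemma 7.** *A set $D$ is a solution if and only if there is a marked set $(D,M)$ of $G$ in which every vertex satisfies a final label.*

*Proof.* Let $D$ be a solution, and mark the edges joining vertices of $D$ to their private neighbors. A vertex outside $D$ with one neighbor in $D$ has profile $(1,0)$. With more such neighbors, it has $p=0$ and $q\ge2$. In both cases it satisfies $\rho_C$. In Trans-Enum, the vertices of $\mathcal H$ outside $D$ have no neighbor in $D$ and satisfy $\rho_0$. By minimality, each vertex of $D$ satisfies $\sigma_1$ or, in Dom-Enum, $\sigma_I$.

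Conversely, suppose that all vertices satisfy final labels. The label $\rho_C$ ensures that $D$ is dominating, respectively a transversal. The end of a marked edge outside $D$ has profile $(1,0)$, so it is a private neighbor. Hence a vertex satisfying $\sigma_1$ has a private neighbor, and one satisfying $\sigma_I$ has no neighbor in $D$. So $D$ is minimal. ∎

**Lemma 8.** *Let $\lambda$ be one of the six labels, and let $x,x'\in\mathbb N^2$ be profiles. If $x+x'$ meets the condition of $\lambda$, then exactly one rule $(\mu,\mu')$ of $\lambda$ has $x$ meeting the condition of $\mu$ and $x'$ that of $\mu'$. Otherwise no rule of $\lambda$ does.*

*Proof.* For $\sigma_I$, $\sigma_0$ and $\rho_0$, a sum is zero exactly when both terms are. The two rules of $\sigma_1$ distinguish whether $x$ has $p\ge1$. For $\rho_S$, both terms need $p=0$, and the two rules distinguish whether $x$ has $q\ge1$.

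For $\rho_C$, the sum is $(1,0)$ exactly when one term is $(1,0)$ and the other is zero. The sum has $p=0$ and $q\ge2$ in exactly two situations: one term has this form and the other is zero, or both terms have $p=0$ and $q\ge1$. These are the three listed rules. They are exclusive because $\rho_0$ excludes both $\rho_S$ and $\rho_C$. ∎

**Example 9.** Split the path $b-a-c$ at $a$ into its two edges. In the solution $\{a\}$ both edges are marked, and only the rule $(\sigma_1,\sigma_*)$ applies at $a$. So this solution is represented once, although $a$ has two private neighbors. In the solution $\{b,c\}$ no edge is marked, and only $(\rho_S,\rho_S)$ applies at $a$.

## 4 Preprocessing for Enumeration

### 4.1 Pieces and Their Tables

A *piece* is a subgraph $P$ of $G$ whose vertices are divided into a *boundary* $S$ and an *interior* $U$. It must contain every edge of $G$ incident with $U$. A *labeling* $\varphi$ gives each boundary vertex one of its available labels.

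Let $\mathcal A_P(\varphi)$ consist of the marked sets of $P$ in which each $v\in S$ satisfies $\varphi(v)$ and each interior vertex satisfies a final label. Profiles are computed in $P$. Put
$$\mathcal M_P(\varphi)=\{D\cap U:(D,M)\in\mathcal A_P(\varphi)\}.$$
A *table* for $P$ holds, for each labeling $\varphi$, a gate that defines $\mathcal M_P(\varphi)$ and has support within $U$.

**Lemma 10.** *The map $(D,M)\mapsto D\cap U$ is injective on $\mathcal A_P(\varphi)$. This also holds if $\varphi$ uses auxiliary labels.*

*Proof.* The labeling determines $D\cap S$, so $D\cap U$ determines $D$. Every marked edge has an end $v\notin D$. The label that $v$ must satisfy is known: it is $\varphi(v)$, or the only final $\rho$-label of $v$. Under $\rho_0$, $\rho_S$ or $\rho_*$, no edge at $v$ is marked. Under $\rho_C$, an edge from $v$ to $D$ is marked exactly when it is the only such edge in $P$. So $M$ is determined too. ∎

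Consequently, a partition of $\mathcal A_P(\varphi)$ induces a partition of $\mathcal M_P(\varphi)$. All unions below come from such partitions, so the circuit will be unambiguous.

Two pieces $P,P'$ with boundaries $S,S'$ can be *glued* if they have no common edge and all their common vertices lie in $S\cap S'$. The result is the piece $P\cup P'$ with boundary $S\cup S'$.

**Lemma 11.** *Let $j=|S\cap S'|$ and $k=|S\cup S'|$. From tables for $P$ and $P'$, a table for $P\cup P'$ can be built with $O(\beta^j\alpha^{k-j})$ new gates.*

*Proof.* First extend the table of $P'$ to labelings that use auxiliary labels on $S\cap S'$. Process them by increasing number of auxiliary labels. Replacing one auxiliary label by its two alternatives partitions $\mathcal A_{P'}$, so each new entry is one union of earlier entries. There are at most $\beta^j\alpha^{k-j}$ entries.

Now fix a labeling $\varphi$ of $S\cup S'$, and choose a rule of $\varphi(v)$ for each $v\in S\cap S'$. The choice defines labelings $\psi$ of $S$ and $\psi'$ of $S'$. On common vertices they take the first and second labels of the rule, and elsewhere they agree with $\varphi$.

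A marked set of $P\cup P'$ is a pair of marked sets of $P$ and $P'$ that agree on the membership of common vertices. The two labels of a rule enforce this agreement. Since the pieces have no common edge, profiles add. Lemma 8 therefore gives
$$\mathcal A_{P\cup P'}(\varphi)=\biguplus_{(\psi,\psi')}\mathcal A_P(\psi)\times\mathcal A_{P'}(\psi'),$$
where the union ranges over the choices of rules. We create one product gate for each term and join these gates by unions. Over all $\varphi$, there are at most $\beta^j\alpha^{k-j}$ terms. ∎

A boundary vertex $v$ can be *forgotten*, that is, moved to the interior, if the piece contains all of its edges.

**Lemma 12.** *Forgetting a vertex from a boundary of size $k$ takes $O(\alpha^k)$ new gates.*

*Proof.* Let $\varphi$ label $S\setminus\{v\}$. For each final label $\lambda$ of $v$, take the old entry for $\varphi$ extended by $v\mapsto\lambda$. If $\lambda$ is a $\sigma$-label, take its product with the input gate $v$. The new entry is the union of these at most three gates. It comes from a partition because final labels are exclusive. ∎

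### 4.2 Assembling the Circuit

**Proposition 13.** *The solutions are defined by an unambiguous structured circuit with $O(n\beta^w)$ gates, or $O(nw\alpha^w)$ gates if the decomposition is disjoint-branch. The construction takes time $O(nw\beta^w)$, respectively $O(nw^2\alpha^w)$.*

*Proof.* Assign each edge $uv$ to the lower of $B(u)$ and $B(v)$. The empty graph, a single vertex and a single edge are pieces with empty interior. Their table entries are $\top$ or $\bot$ and are found by inspection.

Process the nodes from the leaves upwards. At a node $t$, start from the empty piece and do the following.

1. Glue in the pieces of the children of $t$, one at a time.
2. Glue in each vertex of $\chi(t)$ and each edge assigned to $t$, one at a time.
3. Forget each vertex $v$ with $B(v)=t$.

By induction, the piece of $t$ consists of the vertices in bags of its subtree and the edges assigned to that subtree. Its boundary is the intersection of $\chi(t)$ with the parent's bag. Pieces of different children meet only in vertices of $\chi(t)$, which lie on their boundaries, so the gluings are allowed. All edges at $v$ are assigned to $B(v)$ or below, so step 3 is allowed. At the root we obtain $G$ with empty boundary. By Lemma 7, its only table entry defines the solutions.

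Every boundary that occurs lies within a bag. Step 1 makes $O(n)$ gluings in total, each using $O(\beta^w)$ gates. In a disjoint-branch decomposition these gluings have $j=0$ and use $O(\alpha^w)$ gates. Steps 2 and 3 make $O(nw)$ operations, and their gluings have $j\le2$, so each uses $O(\alpha^w)$ gates. Since $w\alpha^w=O(\beta^w)$, the size bounds follow. Tables are arrays indexed by labelings, so each gate is created in time $O(w)$.

Finally, each operation merges two disjoint interiors or adds one vertex to an interior. The history of these merges, omitting empty sets, is a vtree. The products created by an operation have their two supports within the two sets being merged, so the circuit is structured. ∎

## 5 Correctness and Analysis of the Enumeration Algorithm

The next lemma is essentially the enumeration theorem of [1]. We prove it here to make the space bound and the absolute constant explicit.

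**Lemma 14.** *The family defined by an unambiguous circuit with $N$ gates can be enumerated with output-linear delay, using $O(N)$ preprocessing time and $O(N)$ space.*

*Proof.* **Removing empty sets.** For each gate $g$ in topological order, record whether $\emptyset\in[g]$. Also construct a gate $g^+$ for $[g]\setminus\{\emptyset\}$, or record that this family is empty. For a union, $g^+$ is the union of $g_1^+$ and $g_2^+$. For a product, it is the union of up to three terms:

- the product of $g_1^+$ and $g_2^+$;
- $g_1^+$, if $\emptyset\in[g_2]$;
- $g_2^+$, if $\emptyset\in[g_1]$.

These families are disjoint because the supports are. Empty terms are omitted. We output $\emptyset$ separately if necessary. This leaves an unambiguous circuit with $O(N)$ gates, each defining a nonempty family of nonempty sets.

**Crossing unions in constant time.** From a gate $g$, descend through unions until reaching products or input gates, called the *exits* of $g$. No gate is reached twice, by unambiguity and nonemptiness. So the exits are the leaves of a binary tree, and their families partition $[g]$. For every gate we precompute its leftmost exit, $\mathrm{first}(g)$.

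A *cursor* for $g$ starts at $\mathrm{first}(g)$. It has a stack, which initially holds $g$ if $g$ is a union and is otherwise empty. To advance, it pops a gate $h$, moves to the first exit of the right input of $h$, and pushes those inputs of $h$ that are unions.

Each union of the tree is popped once. Each exit other than the leftmost is the first exit of the right input of exactly one union. So the cursor visits every exit once, in constant time per step. It is at its last exit exactly when its stack is empty.

**Listing the sets.** A *configuration* is an ordered tree of cursors, rooted at a cursor for the output gate. A cursor at an input gate is a leaf. A cursor at a product has two children, which are cursors for the two inputs. By unambiguity and disjointness of supports, configurations correspond bijectively to the sets of the family. The configuration of $D$ has $2|D|-1$ nodes.

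Order configurations lexicographically by their cursor positions, read in preorder. To obtain the successor, find the last cursor that can advance, and discard all later ones. Then advance it and complete the tree with fresh cursors.

Searching and discarding take time $O(|D|)$ for the current set $D$. We copy $D$ to a buffer and do this work before printing it. Advancing and completing take time $O(|D'|)$ for the next set $D'$. The delay is therefore output-linear.

**Space.** The size of a cursor's stack is at most twice the number of gates on the path to its current exit. These paths are pairwise disjoint. For a cursor and its descendant this follows from acyclicity, and for other pairs from disjointness of supports. So all stacks together use $O(N)$ space. ∎

*Proof of Theorems 1 and 2.* Apply Lemma 14 to the circuit of Proposition 13. For edge covers, exchange the roles of the two sides of the incidence graph. ∎

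## 6 Shortening the Preprocessing Phase

We now prove Theorem 4. Compute a maximal matching of $G$ greedily, and put $k=4w+1$. A large matching gives many easy solutions, which we print while the preprocessing runs. Easy answers are used to pay for other work in a similar way in [8]. A small matching gives a kernel, in the spirit of [10].

### 6.1 A Large Matching

Suppose the matching has at least $(w+1)k$ edges. Contract them and delete the unmatched vertices. The resulting minor has treewidth at most $w$, so each of its subgraphs has a vertex of degree at most $w$. Repeatedly select such a vertex and delete it with its neighbors. This yields $k$ independent vertices, and hence an induced matching of $k$ edges in $G$, in time $O(nw)$.

A vector $x\in\{0,1\}^k$ selects one end of each of these edges. Extend the selected vertices greedily, in a fixed order, to a maximal independent set $D_x$. These $2^k$ *easy* sets are distinct minimal dominating sets, and each is computed in time $O(nw)$. In the same time we can test whether a given set is easy, by reading off $x$ and comparing the set with $D_x$.

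First print half of the easy sets. After each one, run $O(nw)$ steps of the preprocessing of Theorem 1. Since $2^{k-1}=16^w$, this completes the preprocessing.

Then run the enumeration of Theorem 1. Print every solution that is not easy, and suppress those that are. At every second suppression, print the next easy set from the unused half. There are exactly $2^k$ suppressions, so every solution is printed exactly once. The delay is $O(nw)$ from the start.

### 6.2 A Small Matching

Otherwise the matched vertices form a vertex cover $C$ with
$$|C|<2(w+1)(4w+1)\le20w^2.$$
This case cannot occur under the extra hypothesis of Theorem 4, which proves the last assertion of the theorem. Isolated vertices belong to all solutions, so we set them aside.

Let $C'=\bigcup_{c\in C}\chi(B(c))$, so that $|C'|=O(w^3)$. The set $W=V(G)\setminus C'$ is independent. Consider $x\in W$ and a neighbor $c$, which lies in $C$. Since $x\notin\chi(B(c))$, the node $B(c)$ is above $B(x)$, and $c\in\chi(B(x))$. Let $t_x$ be the lowest of the nodes $B(c)$ with $c\in N(x)$. Then $N(x)\subseteq\chi(t_x)$. Hence the vertices of $W$ have at most $|C|\,2^{w+1}$ distinct neighborhoods.

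Group $W$ by neighborhoods, using radix sort. In each class with more than two vertices, keep only two. Call the resulting graph $G'$.

**Lemma 15.** *The solutions of $G$ are partitioned into nonempty groups, one for each solution of $G'$. Given a solution of $G'$, its group can be listed with delay $O(n)$.*

*Proof.* Let $K$ be a class with at least two vertices. If a solution $D$ contains two vertices of $K$, then neither has a private neighbor. So neither has a neighbor in $D$, and domination forces $K\subseteq D$. Thus a solution contains none, exactly one, or all of $K$.

Within each of these cases, whether $D$ is a solution depends on $D\setminus K$ but not on the size of $K$, as long as $|K|\ge2$. Indeed, the case determines whether $K$ has a vertex outside $D$. It also determines whether the neighbors of $K$ have zero, one, or at least two neighbors in $D\cap K$.

Let $x,x'$ be the vertices kept from $K$. In a solution of $G'$, replace the pair $x,x'$ by all of $K$. Replace $x'$ alone by any one vertex of $K\setminus\{x\}$, and leave the other cases unchanged. Doing this independently for all classes produces every solution of $G$ exactly once. A counter with one digit per class lists the choices with delay $O(n)$. ∎

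It remains to build a circuit for $G'$. Restrict the decomposition to $C'$ and contract it to $O(|C'|+1)$ nodes, as in Section 2. The nodes $t_x$ survive. Run the construction of Proposition 13 with one addition: before step 3 at a node $t$, take each kept $x\in W$ with $t_x=t$, glue in its edges one at a time, and forget $x$.

Boundaries now have at most $w+2$ vertices, so each such $x$ costs $O(w6^w)$ gates. There are $O(w^22^w)$ of them. The total number of gates is
$$O(w^3\,10^w+w^22^w\cdot w6^w)=O(w^3\,12^w).$$
It is also $O(n\,10^w)$, since $C'$ and $W$ have at most $n$ vertices. The circuit is built in time $O(w^4\,12^w)$. All other preparation takes time $O(nw)$ and is charged to the first delay. Lemmas 14 and 15 complete the proof of Theorem 4. ∎

## 7 Enumeration in Polynomial Space

We prove Theorem 5 by reverse search [3], using a vertex order as in [13]. It suffices to treat hypergraphs. For a graph, take the hypergraph of closed neighborhoods and add $y_{N[v]}$ to each bag containing $v$. After removing duplicate hyperedges, this gives a decomposition of the incidence graph of width at most $2w+1$.

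Let $\mathcal H$ have $n$ vertices and $m$ hyperedges. In polynomial time, convert the decomposition into a path decomposition with bags of size at most $p=O(w\log s)$ [17]. To do so, remove a centroid node, recurse on the components, concatenate the results, and add the centroid's bag to every bag.

Order the vertices $v_1,\dots,v_n$ of $\mathcal H$ by first appearance. Write $V_i=\{v_1,\dots,v_i\}$ and $Z_i=V(\mathcal H)\setminus V_i$.

For sets $T'\ne T$, write $T'<T$ if the first vertex on which they differ belongs to $T$. For a transversal $X$, let $\min(X)$ be the least transversal contained in $X$. It is minimal, and it is found by deleting vertices greedily in order. Put $T_0=\min(V(\mathcal H))$.

Let $\ell=\lfloor\sqrt{p\ln n}\rfloor+1$. A *move* is a triple $(i,R,\mathcal F)$, where $0\le i<n$, $R$ is a set of at most $\ell+1$ vertices, and $\mathcal F$ is a set of at most $\ell$ hyperedges. It sends $T'$ to
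$$\min\Big((T'\cap V_i)\cup R\cup\big(Z_{i+1}\setminus\textstyle\bigcup\mathcal F\big)\Big),$$
provided the argument is a transversal. The number of moves is $L=s^{O(\ell)}=2^{O(\sqrt w\log^2s)}$.

**Lemma 16.** *For every minimal transversal $T\ne T_0$, there are a minimal transversal $T'<T$ and a move that sends $T'$ to $T$. They can be found deterministically in time $Ls^{O(1)}$ and polynomial space.*

*Proof.* Call $T$ *$j$-simple* if, for some set $\mathcal F$ of at most $\ell$ hyperedges,
$$T=\min\Big((T\cap V_j)\cup\big(Z_j\setminus\textstyle\bigcup\mathcal F\big)\Big).$$
Clearly $T$ is $n$-simple. Let $i\ge0$ be least such that $T$ is $(i+1)$-simple, and put $A=T\cap V_i$. It suffices to find a minimal transversal $T'<T$ with
$$T'\cap V_i\subseteq A\qquad\text{and}\qquad|A\setminus T'|\le\ell .$$
The move then uses $R=(T\cap V_{i+1})\setminus(T'\cap V_i)$ and the hyperedges that witness $(i+1)$-simplicity. If $i=0$, take $T'=T_0$. So assume $i\ge1$, in which case $T$ is not $i$-simple.

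Choose an inclusion-maximal $X$ with $T\cap Z_i\subseteq X\subseteq Z_i$ such that every $x\in A$ has a hyperedge $e_x$ with $e_x\cap(A\cup X)=\{x\}$. This is possible because $T\cap Z_i$ has the property. Fix the hyperedges $e_x$; they are distinct.

At most $p$ of them meet $Z_i$. To see this, consider the first bag containing $v_i$, and suppose that $e_x$ meets $Z_i$. If $x$ is not in that bag, then it appears only earlier. The vertices of $Z_i$ appear only in that bag or later, so the bag contains $y_{e_x}$. Thus the bag contains $x$ or $y_{e_x}$.

*Case 1: some $z\in Z_i\setminus X$ lies in at most $\ell$ of the hyperedges $e_x$.* Put $Y=A\cup X\cup\{z\}$. By the maximality of $X$, there is an $x_0\in A$ such that no hyperedge meets $Y$ in $x_0$ alone. Since $Y\supseteq T$, the set $Y\setminus\{x_0\}$ is a transversal. Let $T'=\min(Y\setminus\{x_0\})$.

Then $T'\cap V_i\subsetneq A$, so $T'<T$. If $x\in A$ and $z\notin e_x$, then $e_x\cap Y=\{x\}$, so $x\in T'$. Hence $|A\setminus T'|\le\ell$.

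*Case 2: every $z\in Z_i\setminus X$ lies in more than $\ell$ of the hyperedges $e_x$.* For any subset of $Z_i\setminus X$, one of the at most $p$ relevant hyperedges covers at least an $\ell/p$ fraction of it. Since $n\exp(-\ell^2/p)<1$, greedy selection covers $Z_i\setminus X$ by a set $\mathcal F$ of at most $\ell$ of them. They all avoid $X$, so $X=Z_i\setminus\bigcup\mathcal F$.

Let $T'=\min(A\cup X)$. The hyperedges $e_x$ force $T'\cap V_i=A$. We have $T'\le T$ because $T\subseteq A\cup X$, and $T'\ne T$ because $T$ is not $i$-simple.

Simplicity is tested by trying all sets $\mathcal F$. Every other step takes polynomial time. ∎

*Proof of Theorem 5.* Lemma 16 assigns a parent and a move to each solution other than $T_0$. Parents are smaller, so this defines a tree rooted at $T_0$.

To find the children of $T'$, try all moves in a fixed order. Accept the result of a move exactly when Lemma 16 assigns to it the parent $T'$ and that same move. When returning from a child, recompute its parent and move, and resume from the next move. A depth-first traversal therefore needs no stack, and it takes time $L^2s^{O(1)}$ per step along the tree.

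Following [21], print nodes of even depth on entry and nodes of odd depth on exit. Only a constant number of steps then separate two outputs. The delay is $L^2s^{O(1)}=2^{O(\sqrt w\log^2s)}$, and the space is polynomial. ∎

## 8 Conclusion

Given a decomposition, all minimal dominating sets can be listed with output-linear delay using the same bases that [6, 11] need to find a largest one. For structured circuits, the best base is exactly $6$ for pathwidth and lies between $8.5$ and $10$ for treewidth. We leave this gap open. It is also open whether Theorem 4 has a counterpart for hypergraphs, and whether the delay of Theorem 5 can be replaced by $2^{o(w)}s^{O(1)}$.

## Appendix A. Lower Bounds

We prove Theorem 3 by a rectangle argument, as in [7], using partitions into two or three parts. The circuits need not be unambiguous.

### A.1 Circuits and Compatible Families

Fix a partition of $V(G)$. A *mixture* of a family of sets is a set that agrees, on each part, with some member of the family. A family of solutions is *compatible* if all its mixtures are solutions.

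Deleting an edge of a vtree partitions the vertices into two parts. Deleting a node of degree three partitions them into three parts.

**Lemma 17.** *Suppose a structured circuit with $N$ gates defines the solutions. For the partition at any edge of its vtree, the solutions are covered by $N+1$ compatible families. For the partition at any node of degree three, the solutions that meet all three parts are covered by $N$ compatible families.*

*Proof.* A *derivation* is a subtree of the unfolded circuit that keeps one input of each union and both inputs of each product, and avoids $\bot$. It yields the set of vertices at its leaves. Fix a derivation of each solution.

Let $X$ be the set of leaves below a vtree node $t$, and let $D$ be a solution that meets $X$. Take the lowest gate $g$ of its derivation that yields all of $D\cap X$. Either $g$ is an input gate, or it is a product whose two inputs both yield vertices of $X$. In the second case, the vtree node associated with $g$ is the lowest common ancestor of two vertices of $X$. In both cases the support of $g$ lies in $X$, so $g$ yields exactly $D\cap X$.

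Group the solutions by $g$. Replacing the subderivation at $g$ by that of another member gives a derivation. So each group is compatible for $(X,V(G)\setminus X)$. The solutions disjoint from $X$ form one more compatible family.

If $D$ meets the leaf sets of both children of $t$, then $g$ is a product associated with $t$ itself. The subderivations at its two inputs can then be replaced separately, which proves the second claim. ∎

### A.2 The Gadgets

Our graphs have pairwise nonadjacent vertices called *hubs*. They are built from the following parts.

- A *gadget* for a hub $h$ consists of a long path $x_1\dots x_5$ and a short path $y_1\dots y_4$, with $x_1$ and $y_1$ adjacent to $h$.
- A *column* on a set of hubs consists of one new gadget for each hub, and an *apex* adjacent to all vertices of these gadgets. The hubs are not part of the column.
- A *site* is a set of hubs that carries $12k$ columns.

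A partition *splits* a column if the column is not contained in one part. A hub *sees* a part if it has a gadget in a column contained in that part.

**Lemma 18.** *If a partition into two parts splits $q$ columns, then at least $2^q$ compatible families are needed to cover the solutions.*

*Proof.* In each split column, pick a vertex $u$ separated from the apex. Choose a maximal independent set $Y\ni u$ of the column without its apex, and a path vertex $u'$, as follows. If $u$ is the first vertex of its path, include the fourth vertex of that path in $Y$, and let $u'$ be the second. Otherwise let $u'=u$. In both cases $u'$ is adjacent to no hub, and $N[u']\cap Y=\{u\}$.

For a set $J$ of split columns, take $Y$ in each column of $J$ and the apex in every other column. Extend this to a maximal independent set $D_J$. Only hubs are added, and $D_J$ is a solution.

Suppose a column belongs to $J\setminus J'$. Take the part containing its apex from $D_J$ and the other part from $D_{J'}$. This mixture does not dominate $u'$. So no two of the sets $D_J$ are compatible. ∎

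**Lemma 19.** *Consider a partition into two or three parts, in which $n_r$ hubs see exactly $r$ parts. At least $6^{n_2}\,8.5^{n_3}$ compatible families are needed to cover the solutions that meet every column.*

*Proof.* We use four subsets of a long path:
$$\mathsf O=\{x_2,x_5\},\quad \mathsf E=\{x_1,x_2,x_5\},\quad \mathsf S=\{x_1,x_4\},\quad \mathsf P=\{x_3,x_5\}.$$
For each hub $h$ that sees $r\ge2$ parts, select one of its gadgets inside each of those parts. A *pattern* specifies whether $h\in D$ and which subsets are used on the selected long paths. We allow the following patterns.

| Hub | Selected long paths | Number of patterns | Weight of each |
|---|---|---|---|
| $h\notin D$ | one $\mathsf E$, the others $\mathsf O$ | $r$ | $1$ |
| $h\notin D$ | two $\mathsf S$, any other $\mathsf O$ | $\binom r2$ | $1/(r-1)$ |
| $h\in D$ | one $\mathsf P$, the others $\mathsf S$ | $r$ | $1$ |
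| $h\in D$ | all $\mathsf O$ | $1$ | $1$ |

The total weight is $6$ for $r=2$ and $8.5$ for $r=3$.

A choice of patterns defines a set $D$ as follows. Hubs that see fewer than two parts belong to $D$, and apexes do not. Unselected long paths use $\mathsf O$. Every short path uses $\{y_2,y_4\}$ if its hub is in $D$, and $\{y_2,y_3\}$ otherwise.

The set $D$ is dominating and meets every column. Each of its vertices that has a neighbor in $D$ also has a private neighbor:

- In $\mathsf E$, the private neighbors of $x_1$ and $x_2$ are $h$ and $x_3$.
- In $\mathsf S$, a private neighbor of $x_1$ is $x_2$.
- In $\{y_2,y_3\}$, the private neighbors are $y_1$ and $y_4$.
- A hub with a path of type $\mathsf P$ has the first vertex of that path as a private neighbor.

So $D$ is a solution. Give it the product of the weights of its patterns. The total weight of these solutions is $6^{n_2}8.5^{n_3}$.

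A compatible family cannot contain any of the following combinations of patterns at one hub $h$.

1. *Patterns with $h\in D$ and with $h\notin D$.* Take the part containing $h$ from the first solution, and the other parts from the second. Some selected short path then uses $\{y_2,y_3\}$ while $h$ is present. Its vertex $y_2$ has a neighbor in the mixture and no private neighbor.
2. *Two different patterns with $h\in D$.* Some mixture has an $\mathsf S$ and no $\mathsf P$. Then $h$ has a neighbor in the mixture and no private neighbor.
3. *An $\mathsf E$ pattern and a double-$\mathsf S$ pattern with $h\notin D$.* Some mixture has an $\mathsf E$ and an $\mathsf S$. The vertex $x_1$ of the $\mathsf E$ path then has a neighbor in the mixture and no private neighbor.
4. *Two different $\mathsf E$ patterns, or three different double-$\mathsf S$ patterns with $h\notin D$.* Some mixture has $\mathsf O$ on all selected paths, and leaves $h$ undominated.

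In cases 2–4, the solutions agree on the short and unselected paths of $h$, so the mixture keeps those paths unchanged.

It follows that the patterns used at each hub by a compatible family have total weight at most $1$. Hence the constructed solutions in the family have total weight at most $1$, and the lemma follows. ∎

### A.3 Proof of Theorem 3

Consider a structured circuit with $N$ gates. We may assume $N+1<16^k$. By Lemmas 17 and 18, each vtree edge splits fewer than $4k$ columns. The partition at a node of degree three then splits fewer than $8k$. So, in any of these partitions, every site has a column that is not split.

For each site, some vtree edge has at least a third of the site's $12k$ apexes on each side. Each side then contains a whole column of the site. Call such an edge *good* for the site.

**Pathwidth.** Take a single site with $k$ hubs. The graph has $O(k^2)$ vertices. Traverse the columns in turn, with bags consisting of the hubs, one apex and two consecutive path vertices. This is a path decomposition of width $k+2$. At a good edge every hub sees both parts, so Lemmas 17 and 19 give $N+1\ge6^k$.

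**Treewidth.** Take hubs $h_r^j$ for $1\le r\le k$ and $0\le j\le3$. For $1\le j\le3$ and $1\le i\le k$, create the site
$$S_{j,i}=\{h_r^j:r\le i\}\cup\{h_r^0:r\ge i\}.$$
The graph has $O(k^3)$ vertices. Attach the three paths of bags $S_{j,1},\dots,S_{j,k}$ to a central bag $\{h_1^0,\dots,h_k^0\}$. At each site, attach bags for its columns as before. This is a tree decomposition of width $k+3$.

Let $\varepsilon_j$ be a good edge for $S_{j,k}$, a site that contains every $h_r^j$. Since $h_r^0$ and $h_r^j$ both belong to $S_{j,r}$, they see a common part in each partition under consideration. There are two cases.

*The three edges lie on a common path of the vtree.* By symmetry, let $\varepsilon_2$ be in the middle; the edges may coincide. Use the partition at $\varepsilon_2$. One part contains a side of $\varepsilon_1$, and the other contains a side of $\varepsilon_3$. So, for each $r$, the hubs $h_r^1$ and $h_r^3$ see opposite parts. Each shares a part with $h_r^0$, so one of these three hubs sees both parts. The hub $h_r^2$ also sees both. Lemmas 17 and 19 give $N+1\ge36^k$.

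*The three edges do not lie on a common path.* Then some node of degree three has one of them in each branch. Number the parts at this node so that part $j$ contains a side of $\varepsilon_j$. Part $j$ contains a whole column of $S_{j,k}$, so each $h_r^j$ sees it. Also, a solution that meets every column meets all three parts. For each $r$, one of the following holds.

- The hub $h_r^0$ sees all three parts.
- It sees exactly two parts and misses part $j$. Then $h_r^j$ also sees at least two parts.
- It sees just one part. Then $h_r^j$ sees at least two parts for both of the other parts $j$.

Each $r$ therefore contributes a factor of at least $\min(8.5,\,36)$ in Lemma 19. By Lemma 17, $N\ge8.5^k$. ∎
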